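\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathcal B}

\begin{document}

\title[On asymptotically minimax Bayes estimation]{On asymptotically minimax Bayes estimation\\ of signal in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For estimation of a signal in Gaussian white noise we prove that every compact convex set of signals carries a prior, not depending on the noise level, whose Bayes estimator is asymptotically minimax with the exact constant. On an arbitrary compact set, one prior attains the minimax risk at all noise levels $\epsilon$ up to $C\epsilon^2\sqrt d\log d$, where $d$ is the effective dimension of the set and $C$ is an absolute constant. The factor $\sqrt d$ cannot be improved. We also show that any sequence of estimators is asymptotically dominated by one Bayes estimator on all bounded parts of its maxisets with nonparametric polynomial rates. Conversely, under a mild homogeneity condition, any Bayes estimator is asymptotically minimax on a set of prior probability close to one.
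\end{abstract}

\maketitle

\section{\bf Introduction}

By Wald's theory \cite{wald}, a minimax estimator of a signal in Gaussian noise is the Bayes estimator for a least favourable prior. This prior changes with the noise level. So do the priors behind Pinsker's theorem \cite{pin}, which gives the exact asymptotics of the minimax risk on ellipsoids. A prior that describes knowledge of the signal, however, should not depend on how accurately the signal will be measured.

Ermakov \cite{erm} found sets for which this conflict disappears. On the sets
$$
B(\alpha,P_0)=\Big\{x:\ \sup_k k^{2\alpha}\sum_{j\ge k}x_j^2\le P_0\Big\},
$$
which are maxisets of linear estimators \cite{kp}, the Bayes estimator for one fixed Gaussian prior is asymptotically minimax with the exact constant. He also posed the inverse problem of finding the sets on which a given Bayes estimator is asymptotically minimax.

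The goal of this paper is to show that exact minimaxity with a fixed prior is a general phenomenon. It holds on every compact convex set, including sets on which neither the minimax constant nor a minimax estimator is explicit. We also treat the inverse problem for general priors.

Earlier work on Bayes estimators mostly concerns rates of convergence. Zhao \cite{zhao} showed that conjugate Gaussian priors charging a Sobolev space miss the minimax rate, and constructed a mixture which attains it. Rate-optimal adaptive priors are given in \cite{gz,hrs,yk}; see also \cite{rbgk}. Exact constants are attained adaptively by empirical Bayes rules \cite{ep,zhang}, which are not posterior means. We know of no published example of a fixed prior attaining Pinsker's constant on a Sobolev ellipsoid.

The closest general result is due to Ryabko \cite{ry}. In sequential prediction over a finite alphabet, he matched the \emph{cumulative} logarithmic loss of any predictor by that of a Bayes mixture, up to $O(\log n)$. Cumulative bounds do not control the risk at a given noise level. The sharp oracle inequalities for exponential weights \cite{lb} do, but they require a tempered likelihood.

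Our proofs have two main ingredients. The first is a dimension-free bound, at a fixed noise level, for the loss caused by a wrong prior. Verd\'u \cite{ver} computed the integral of this loss over all noise levels. To treat a single level we split the observation as in \cite{nem} and centre at a preliminary estimator, an idea related to sample amplification \cite{agsv}. The second ingredient is a fixed point argument. It produces a prior which, at every scale, puts enough mass near the points where its own Bayes estimator is worst. Mass is moved scale by scale, in the spirit of the construction of doubling measures in \cite{vk}.

We work in the sequence model
$$
y_j=x_j+\epsilon\xi_j,\qquad 1\le j<\infty,
$$
where $x\in\ell_2$ and the $\xi_j$ are independent standard Gaussian variables. Risks are indexed by $t=\epsilon^{-2}$. When $t$ is an integer sample size we write $n$. Put
$$
R_t(\hat x,x)=E_x\|\hat x-x\|^2,\qquad R_t^*(\Theta)=\inf_{\hat x}\sup_{x\in\Theta}R_t(\hat x,x),
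$$
where the infimum is over all estimators.

A prior is a Borel probability measure on $\ell_2$ with finite second moment. The law $P_x$ of $y$ has density
$$
L(x,y)=\exp\{t\langle x,y\rangle-t\|x\|^2/2\}
$$
with respect to the law of pure noise. Here $\langle x,y\rangle=\sum_jx_jy_j$, and we set $L=0$ if the series diverges. For a prior $\pi$ put
$$
p_\pi(y)=\int L(z,y)\,\pi(dz),\qquad \pi(dz|y)=\frac{L(z,y)\pi(dz)}{p_\pi(y)},\qquad \hat x_\pi=\int z\,\pi(dz|y).
$$
We write $R_t(\pi,x)=R_t(\hat x_\pi,x)$, and $\BB_t(\pi)=\int R_t(\pi,x)\pi(dx)$ for the Bayes risk. The letters $c,C$ denote positive constants.

\section{\bf Main Results}

An estimator $\hat x$ is called asymptotically minimax on $\Theta$ if
$$
\sup_{x\in\Theta}R_t(\hat x,x)=(1+o(1))R^*_t(\Theta),\qquad t\to\infty.
$$
Define the effective dimension of $\Theta$ by
$$
d(t)=2+\sup_{0<s\le t}sR_s^*(\Theta).
$$
For convex sets $d(t)=2+tR_t^*(\Theta)$; see Subsection \ref{ss2}.

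\begin{thm}\label{t1}
There is an absolute constant $C$ such that every nonempty compact set $\Theta\subset\ell_2$ carries a prior $\pi$ satisfying
\begin{equation}\label{main}
\sup_{x\in\Theta}R_t(\pi,x)\le R_t^*(\Theta)+\frac Ct\sqrt{d(t)}\,\log d(t)\qquad\text{for all }t>0.
\end{equation}
\end{thm}

\begin{thm}\label{t2}
Every nonempty compact convex set $\Theta\subset\ell_2$ carries a prior, not depending on the noise level, whose Bayes estimator is asymptotically minimax on $\Theta$.
\end{thm}

\begin{ex}
Theorem \ref{t2} applies to Sobolev and H\"older balls, to ellipsoids of analytic functions, and to uniformly bounded monotone or convex functions on $[0,1]$. If $\Theta$ is convex and $R_t^*(\Theta)\asymp\epsilon^{4\alpha/(2\alpha+1)}$, the relative error in \eqref{main} is $O(\epsilon^{1/(2\alpha+1)}|\log\epsilon|)$.
\end{ex}

\begin{remark}
The Gaussian prior in \cite{erm} has Bayes risk equivalent to the minimax risk. No such prior exists on the ellipsoid $\Theta=\{x:\sum j^{2\beta}x_j^2\le P\}$. Indeed, for any prior $\pi$ on $\Theta$, projection onto $N$ coordinates gives
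$$
\BB_t(\pi)\le N/t+N^{-2\beta}\sum_{j>N}j^{2\beta}\int x_j^2\,\pi(dx).
$$
Taking $N\sim ct^{1/(2\beta+1)}$ with $c$ arbitrarily small, we get $\BB_t(\pi)=o(R_t^*(\Theta))$. Thus the prior in Theorem \ref{t2} is in general far from least favourable.
\end{remark}

The remainder in \eqref{main} is optimal up to the logarithm. Two noise levels suffice to see this.

\begin{thm}\label{t3}
There are $c>0$ and, for all large $r$, finite sets $\Theta=\Theta(r)$ with the following properties. For $t\in\{1,1+4/r\}$ we have $d(t)\asymp r^2$. For every prior $\pi$ on $\Theta$, at least one of these two values of $t$ satisfies
$$
\sup_{x\in\Theta}R_t(\pi,x)\ge R_t^*(\Theta)+\frac ct\sqrt{d(t)}.
$$
\end{thm}

The next theorem treats infinitely many sets at once and compares risks at each point.

\begin{thm}\label{t4}
Let $\Theta_1,\Theta_2,\dots$ be nonempty bounded sets with $R_n^*(\Theta_i)=O(n^{-\gamma_i})$, $0<\gamma_i\le1$. Let $\tilde x_{i,n}$ be arbitrary estimators. Then there is a prior $\pi$ on a countable subset of $\bigcup_i\Theta_i$ such that, for every $i$, every $\eta>0$ and all $n$,
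$$
\sup_{x\in\Theta_i}\big\{R_n(\pi,x)-R_n(\tilde x_{i,n},x)\big\}\le C_{i,\eta}\,n^{-(1+\gamma_i)/2+\eta}.
$$
\end{thm}

This gives an asymptotic complete class theorem in which the prior does not depend on $n$.

\begin{cor}\label{c1}
For any sequence of estimators $\tilde x_n$ there is a prior $\pi$ with the following property. If $\Theta$ is bounded, $0<\gamma<1$ and $\sup_\Theta R_n(\tilde x_n,x)=O(n^{-\gamma})$, then
$$
R_n(\pi,x)\le R_n(\tilde x_n,x)+o(n^{-\gamma})\qquad\text{uniformly in }x\in\Theta.
$$
One prior can be chosen for countably many sequences of estimators.
\end{cor}

\begin{ex}
One estimator is asymptotically minimax on all Sobolev ellipsoids (\cite{ep}, \cite[Ch.~3]{ts}). Another is asymptotically minimax on all Besov bodies $B^\alpha_{p,q}$ with $\alpha>0$ and $p>1/(\alpha+1/2)$, of any radius \cite[Theorem 3.4]{zhang}. The minimax rates on these sets are of the form $n^{-\gamma}$ with $0<\gamma<1$. By Corollary \ref{c1}, a single prior attains the exact minimax constants on all of them.
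\end{ex}

We turn to the inverse problem.

\begin{thm}\label{t5}
Let $\pi$ be any prior with finite fourth moment and let $0<\delta<1$. There are a compact set $\Theta$ with $\pi(\Theta)>1-\delta$ and a constant $C=C(\pi,\delta)$ such that, for all $n\ge4$,
\begin{equation}\label{inv}
\sup_{x\in\Theta}R_n(\pi,x)\le R_n^*(\Theta)+C\,\frac{\log^2n}{\sqrt n}\,\big(\BB_{n/4}(\pi)+n^{-1}\big)^{1/2}.
\end{equation}
In particular, $\hat x_\pi$ is asymptotically minimax on $\Theta$ as $n\to\infty$ if, for some $0\le\gamma<1$ and $\beta<(1+\gamma)/2$,
\begin{equation}\label{hom}
\BB_n(\pi)=O(n^{-\gamma}),\qquad \liminf_{n\to\infty}\pi\{x:R_n(\pi,x)\ge n^{-\beta}\}>\delta.
\end{equation}
\end{thm}

\begin{remark}
By the Paley--Zygmund inequality, \eqref{hom} holds for all small $\delta$ if $\BB_n(\pi)\asymp n^{-\gamma}$ with $\gamma<1$ and $\int R_n(\pi,x)^2\pi(dx)=O(\BB_n(\pi)^2)$. Under \eqref{hom}, the estimator is also asymptotically minimax on the maxiset
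$$
\Big\{x:\ R_n(\pi,x)\le\sup_{z\in\Theta}R_n(\pi,z)\text{ for all }n\ge 4\Big\}\supset\Theta.
$$
This is the largest set on which it has the same maximal risks.
\end{remark}

\begin{remark}
The priors in Theorems \ref{t1} and \ref{t4} are not explicit. All the results concern white noise and squared $\ell_2$ loss; ill-posed problems are not covered.
\end{remark}

\section{\bf Proof of Theorems}

We use the Fan--Glicksberg theorem \cite{fan,gl}: a correspondence of a nonempty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

We also use two elementary facts. First, for $Z\ge0$ and $K\ge1$, Markov's inequality gives
\begin{equation}\label{mom}
Ee^{cZ}\le Ce^K\quad\Longrightarrow\quad EZ^q\le C'K^q,\qquad 1\le q\le4,
\end{equation}
with $C'$ depending only on $c,C$. Second, the Cauchy--Schwarz inequality gives, for any statistic $h$,
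\begin{equation}\label{chi}
|E_zh-E_xh|\le\big(e^{t\|z-x\|^2}-1\big)^{1/2}(E_xh^2)^{1/2}.
\end{equation}

\subsection{\bf Proof of Theorem \ref{t1}}
The proof is based on five lemmas. In this subsection $c,C$ are absolute constants.

Fix $t=\epsilon^{-2}$. For a prior $\mu$ let $\PP_\mu$ be the law of the triple $(X,Y,U)$, where
$$
X\sim\mu,\qquad Y=X+\epsilon\xi,\qquad U=Y+\epsilon\xi',
$$
and $\xi,\xi'$ are white noises independent of each other and of $X$. Thus $U$ is an observation of $X$ at level $t/2$. Under every $\PP_\mu$,
$$
\zeta=\frac{2Y-U-X}{\sqrt2\,\epsilon}=\frac{\xi-\xi'}{\sqrt2}
$$
is a white noise independent of $(X,U)$.

For a preliminary estimator $a=a(U)$ put
$$
D=\|X-a\|,\qquad v=(X-a)/D,\qquad G=\langle v,\zeta\rangle,
$$
where $v$ is a fixed unit vector if $D=0$. Under every $\PP_\mu$, the variable $G$ is standard Gaussian and independent of $(X,U)$.

Let $\pi,Q$ be priors such that $Q$ has a bounded density with respect to $\pi$. Put
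$$
\lambda=\log(p_Q/p_\pi),\qquad \PP'=e^{\lambda(Y)}\PP_\pi .
$$
Equivalently, $\PP'$ is the law of $(X',Y,U)$, where $(X,Y,U)\sim\PP_Q$ and $X'$ is then drawn from $\pi(\cdot|Y)$. Define
$$
M_{q,t}(x)=\Big(E_x\int\|z-x\|^q\,\pi(dz|y)\Big)^{1/q}.
$$
In this coupling
\begin{equation}\label{coup}
\int M_{q,t}^q\,dQ=E\|X'-X\|^q,\qquad \EE'D^q=E\|X'-a\|^q.
\end{equation}

\begin{lemma}\label{l1}
If $\EE_QD^2<\infty$ and $\phi$ is a bounded Borel function, then
\begin{equation}\label{id}
\int R_t(\pi,x)Q(dx)-\BB_t(Q)=\sqrt2\,\epsilon\,\Big\{\EE_Q\big[DG(\lambda(Y)-\phi(X))\big]-\EE'[DG]\Big\}.
\end{equation}
If moreover $Q\le e^K\pi$ with $K\ge1$, then
\begin{equation}\label{key}
\int R_t(\pi,x)Q(dx)-\BB_t(Q)\le C\epsilon\Big\{K(\EE_QD^2)^{1/2}+(K\,\EE'D^2)^{1/2}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{id} equals $\EE_Q\|\Delta\|^2$, where $\Delta=\hat x_Q-\hat x_\pi$. The variables $D$, $G$ and $\|\Delta\|$ are square integrable under $\PP_Q$ and $\PP'$. So is $\lambda$, because it is bounded above and $\EE_Qe^{-\lambda}\le1$.

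We have $Y=(X+U)/2+\epsilon\zeta/\sqrt2$. Given $(X,U,\zeta-Gv)$, the observation $Y$ moves with $G$ along a line with direction $v$. On this line $p_\pi$ and $p_Q$ are Laplace transforms. Almost surely they are positive and finite at almost every point of the line, hence everywhere on it, and so they are smooth. Differentiation gives $\partial_v\lambda=\epsilon^{-2}\langle v,\Delta\rangle$.

Gaussian integration by parts in $G$, followed by conditioning on $(Y,U)$, yields
\begin{align*}
\sqrt2\,\epsilon\,\EE_Q[DG\lambda]&=\EE_Q\langle X-a,\Delta\rangle=\EE_Q\langle\hat x_Q-a,\Delta\rangle,\\
\sqrt2\,\epsilon\,\EE_\pi[DGe^{\lambda}]&=\EE'\langle X-a,\Delta\rangle=\EE_Q\langle\hat x_\pi-a,\Delta\rangle.
\end{align*}
Subtracting and using $\EE_Q[DG\phi(X)]=0$, we obtain \eqref{id}.

If $Q\le e^K\pi$, then $\EE_Qe^{|\lambda|}\le e^K+1$ and $\EE'e^{G^2/4}\le\sqrt2e^K$. By \eqref{mom}, $\EE_Q\lambda^2\le CK^2$ and $\EE'G^2\le CK$. Since $\EE_Q(DG)^2=\EE_QD^2$, the Cauchy--Schwarz inequality gives \eqref{key}.
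\end{proof}

Next we construct the preliminary estimator. Put
$$
\rho(t)=128\sqrt{d(t)/t}.
$$
The function $d$ is nondecreasing. The function $\rho$ is nonincreasing, because $d(t)/t=2/t+\sup_{0<u\le1}uR^*_{ut}(\Theta)$.

\begin{lemma}\label{l2}
{\rm(i)} Let $\Theta$ be any set and let $\delta^2>8R_s^*(\Theta)$. Then a $\delta$-separated subset of $\Theta$ has at most $4e^{sr^2}$ points in any ball of radius $r$.

{\rm(ii)} Let $a(U)$ be the maximum likelihood estimator over a finite set $S$, and let $x$ be within distance $\delta$ of $S$. Then
$$
P_x(a=z)\le e^{-t\|z-x\|^2/36}\qquad\text{for }z\in S,\ \|z-x\|\ge3\delta.
$$

{\rm(iii)} If $\Theta$ is compact, there is an estimator $a(U)$ such that
$$
E_x\exp\{\|a-x\|^2/\rho(t)^2\}\le2\qquad\text{for all }x\in\Theta.
$$
\end{lemma}

\begin{proof}
(i) Take $N$ such points. An estimator with risk at most $\delta^2/8$ identifies the true point with error probability at most $1/2$. Under the uniform prior, the mutual information is at most $sr^2/2$. Fano's inequality gives $\frac12\log N\le\log2+sr^2/2$.

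(ii) Choose $z_0\in S$ with $r_0=\|z_0-x\|\le\delta$, and put $r=\|z-x\|$. Let $\Phi$ be the standard Gaussian distribution function. The likelihood of $z$ is at least that of $z_0$ with probability
$$
\Phi\Big(-\sqrt{t/2}\,\frac{r^2-r_0^2}{2\|z-z_0\|}\Big)\le e^{-t(r-r_0)^2/16}\le e^{-tr^2/36}.
$$

(iii) Put $s=t/108$ and $\delta^2=8d(t)/s$. Let $S$ be a maximal $\delta$-separated subset of $\Theta$. By (ii) and (i),
\begin{align*}
E_xe^{s\|a-x\|^2}&\le e^{9s\delta^2}+\sum_{z\in S}e^{-2s\|z-x\|^2}\\
&\le e^{72d(t)}+\int_0^\infty 2se^{-2su}\,4e^{su}\,du\le e^{73d(t)}.
\end{align*}
Apply Jensen's inequality with the power $1/(146d(t))$, and note that $146\cdot108\le128^2$.
\end{proof}

The following lemma is a local form of \eqref{key}. It compares $Q$ only with the part of $\pi$ lying near $Q$, however small the mass of that part is. This keeps factors of $\log t$ out of \eqref{main}.

\begin{lemma}\label{l3}
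Let $\pi$ be a prior on a compact set $\Theta$, and let $\rho\ge\rho(t)$, $K\ge1$. Let $g>0$ satisfy $\int g\,d\pi=1$ and $g(x)\le g(z)e^{\|x-z\|/\rho}$ for $x,z\in\Theta$. If a prior $Q$ satisfies $Q\le e^Kg\pi$, then
$$
\int R_t(\pi,x)Q(dx)\le R_t^*(\Theta)+CK\epsilon\rho,\qquad \int M_{8,t}^8\,dQ\le CK^4\rho^8.
$$
\end{lemma}

\begin{proof}
Take $a$ from Lemma \ref{l2}(iii), so that $\EE_QD^8\le C\rho^8$. Put $\nu=g\pi$ and
$$
H=g(X)\frac{p_\pi(Y)}{p_\nu(Y)}=\int\frac{g(X)}{g(z)}\,\nu(dz|Y).
$$
Under $\PP_\nu$, draw $X''$ from $\nu(\cdot|Y)$. Then $(X'',U)$ has the same law as $(X,U)$. Jensen's inequality, the bound $2u\le2+u^2/2$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{H}
\EE_\nu H^{\pm2}\le Ee^{2\|X-X''\|/\rho}\le e^4E\exp\Big\{\frac{\|X-a\|^2+\|X''-a\|^2}{2\rho^2}\Big\}\le2e^4.
\end{equation}

The density of $\PP'$ with respect to $\PP_\nu$ is
$$
W=\frac{e^{\lambda(Y)}}{g(X)}=\frac{p_Q(Y)}{p_\nu(Y)}\,H^{-1}\le e^KH^{-1}.
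$$
Both $Z=D^2/\rho^2$ and $Z=G^2/4$ satisfy $\EE_\nu e^Z\le2$. Hence $\EE'e^{Z/2}\le(2\EE_\nu W^2)^{1/2}\le Ce^K$, and \eqref{mom} gives
$$
\EE'D^8\le CK^4\rho^8,\qquad \EE'G^2\le CK.
$$
The second assertion now follows from \eqref{coup} and the triangle inequality.

Further, $\EE_Qe^{|\log(p_Q/p_\nu)|}\le e^K+1$, and $\EE_Qe^{|\log H|}\le Ce^K$ by \eqref{H}. Therefore $\EE_Q\log^2W\le CK^2$. Apply \eqref{id} with $\phi=\log g$, so that $\lambda(Y)-\phi(X)=\log W$. By the Cauchy--Schwarz inequality, the right side of \eqref{id} is at most $CK\epsilon\rho$. Finally, $\BB_t(Q)\le R_t^*(\Theta)$.
\end{proof}

\begin{lemma}\label{l4}
{\rm(i)} Fix $A<\infty$ and consider the priors with $\int e^{\|z\|^4}\pi(dz)\le A$, in the weak topology. For these priors
\begin{equation}\label{four}
E_x\|\hat x_\pi\|^4\le\log A+\frac t2\int\|z-x\|^2\pi(dz),
\end{equation}
and $R_t(\pi,x)$ is continuous in $(\pi,x)$.

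{\rm(ii)} If $\pi$ has compact support and $0<s<t$, then
$$
|R_t(\pi,x)-R_s(\pi,x)|\le8\int_s^tM_{4,u}(x)^4\,du.
$$
\end{lemma}

\begin{proof}
(i) By Jensen's inequality, $\EE_\pi\exp\|\hat x_\pi\|^4\le A$. By convexity, the Kullback--Leibler divergence of $P_x$ from $\int P_z\,\pi(dz)$ is at most $\frac t2\int\|z-x\|^2\pi(dz)$. The variational inequality for the divergence gives \eqref{four}.

Let $\pi_k\to\pi$ and $x_k\to x$. The maps $z\mapsto L(z,\cdot)$ and $z\mapsto zL(z,\cdot)$ are continuous into $L_1$ of the noise law, with norms $1$ and $\|z\|$. By Skorokhod's representation and uniform integrability, their $\pi_k$-integrals converge in $L_1$ to their $\pi$-integrals. Hence $\hat x_{\pi_k}\to\hat x_\pi$ in $P_x$-probability. Also $P_{x_k}\to P_x$ in total variation, and the losses are uniformly integrable by \eqref{four}. So the risks converge.

(ii) Suppose first that $\pi$ has finite support. Under $P_x$, the posterior weight of $z$ is proportional to
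$$
\pi(\{z\})\exp\{\sqrt t\langle z-x,\xi\rangle-t\|z-x\|^2/2\}.
$$
Let $z_1,\dots,z_4$ be conditionally independent draws from the posterior, and put $b_{ij}=\langle z_i-x,z_j-x\rangle$. Then $R_t(\pi,x)=Eb_{12}$. Differentiation and Gaussian integration by parts give
$$
\frac{d}{dt}R_t(\pi,x)=E\big[b_{12}(b_{12}-2b_{13}-2b_{23}+3b_{34})\big].
$$
By H\"older's inequality this is at most $8M_{4,t}(x)^4$ in absolute value. In general, approximate $\pi$ by finitely supported priors on its support. Both $R_u$ and $M_{4,u}$ converge boundedly, by the argument in (i).
\end{proof}

The last lemma provides one measure which charges prescribed places at all scales. The numbers $q_k$ in it need not be summable.

\begin{lemma}\label{l5}
Let $\Theta$ be compact. Let $\rho_k$ be nonincreasing, and suppose that for all $k\ge1$
\begin{equation}\label{sum}
0<\sigma_k\le\rho_k,\qquad 0<q_k\le1,\qquad \sum_{l\ge k}q_l\rho_l\le\sigma_k/2.
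\end{equation}
For continuous functions $h_k\ge0$ on $\Theta$ define
$$
f_k(x)=\max_{z\in\Theta}h_k(z)\Big(1-\frac{\|x-z\|}{\sigma_k}\Big)_+,\qquad g_k(x)=\max_{z\in\Theta}h_k(z)e^{-\|x-z\|/\rho_k}.
$$
Then there is a prior $\nu$ on $\Theta$ such that
\begin{equation}\label{dom}
\int f_k\,d\nu\ge\frac{q_k}4\int g_k\,d\nu\qquad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
By weak compactness it suffices to satisfy \eqref{dom} for $k\le N$. Define a Markov chain starting from any point $Z_1\in\Theta$. Given $Z_k$, choose a point $z$ attaining the maximum in $g_k(Z_k)$. With probability $q_ke^{-\|Z_k-z\|/\rho_k}$ jump to $Z_{k+1}=z$. Otherwise put $Z_{k+1}=Z_k$. Each $Z_k$ takes finitely many values. Let $\nu$ be the law of $Z_{N+1}$.

Given the past, step $l$ has expected length at most $q_l\rho_l$. So after a jump to $z$ at step $k$, the expected distance of $Z_{N+1}$ from $z$ is at most $\sigma_k/2$. The conditional expectation of $f_k(Z_{N+1})$ is then at least $h_k(z)/2$. Therefore
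$$
Ef_k(Z_{N+1})\ge\frac{q_k}2\,Eg_k(Z_k).
$$

A jump of length $r$ multiplies $g_k$ by at most $e^{r/\rho_k}$. For $l\ge k$ we have $\rho_l\le\rho_k$, so by convexity of the exponential function
$$
q_le^{-r/\rho_l}(e^{r/\rho_k}-1)\le q_l\rho_l/\rho_k.
$$
Consequently
$$
Eg_k(Z_{N+1})\le Eg_k(Z_k)\prod_{l\ge k}(1+q_l\rho_l/\rho_k)\le e^{1/2}Eg_k(Z_k).
$$
The two bounds imply \eqref{dom}.
\end{proof}

{\sl Construction of the prior.}
The theorem is invariant under scaling, so assume that $\Theta$ has diameter at most $1$. Any posterior mean then has risk at most $1$ on $\Theta$, which settles the case $t\le1$.

For $j\ge0$ put $d_j=d(2^j)$, and divide $[2^j,2^{j+1}]$ into $N_j=\lceil d_j^2\rceil$ equal closed intervals. Number all these intervals $I_1,I_2,\dots$ from left to right. For $I_k\subset[2^j,2^{j+1}]$ put
$$
\rho_k=\rho(2^j),\qquad \sigma_k=(2^jd_j)^{-1/2},\qquad q_k=(1024\,d_jN_j)^{-1}.
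$$
Condition \eqref{sum} holds, since
$$
\sum_{l\ge k}q_l\rho_l\le\frac18\sum_{i\ge j}(2^id_i)^{-1/2}\le\sigma_k/2.
$$

For a prior $\pi$ on $\Theta$ define
$$
\bar R_k(x)=\max_{t\in I_k}R_t(\pi,x),\qquad h_k(x)=\Big(\bar R_k(x)-\max_\Theta\bar R_k+2^{-j}\Big)_+ .
$$
By Lemma \ref{l4}, $R_t(\pi,x)$ is jointly continuous in $(t,\pi,x)$. Hence $h_k$, $f_k$ and $g_k$ depend continuously on $\pi$ in the uniform norm.

Assign to $\pi$ the set of all priors $\nu$ on $\Theta$ satisfying \eqref{dom}. This set is convex, and it is nonempty by Lemma \ref{l5}. The graph of the correspondence is closed. By the Fan--Glicksberg theorem there is a prior $\pi$ which satisfies \eqref{dom} for its own functions $h_k$. We show that this prior satisfies \eqref{main}.

{\sl The risk bound.}
Fix $t\in I_k\subset[2^j,2^{j+1}]$. Since $\max h_k>0$, we have $g_k>0$, and so $\int f_k\,d\pi>0$. Put
$$
Q=\frac{f_k\,\pi}{\int f_k\,d\pi},\qquad g=\frac{g_k}{\int g_k\,d\pi},\qquad K=\log\frac4{q_k}\le C\log d_j.
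$$
From $f_k\le g_k$ and \eqref{dom} we get $Q\le e^Kg\pi$. Thus Lemma \ref{l3} applies with $\rho=\rho_k$ at every level $u\in I_k$.

If $f_k(x)>0$, there is $z\in\Theta$ with $\|z-x\|<\sigma_k$ and $h_k(z)>0$. By Lemma \ref{l4}(ii),
\begin{equation}\label{top}
\max_\Theta R_t(\pi,\cdot)\le\bar R_k(z)+2^{-j}\le R_t(\pi,z)+8\int_{I_k}M_{4,u}(z)^4\,du+2^{-j}.
\end{equation}
For $u\in I_k$ we have $u\sigma_k^2\le2/d_j\le1$, so $e^{u\sigma_k^2}-1\le4/d_j$. Also $\sigma_k\le\rho_k/\sqrt{d_j}$. Put $m_u(x)=M_{8,u}(x)+\rho_k$. Then \eqref{chi} and the triangle inequality give
$$
R_t(\pi,z)\le R_t(\pi,x)+4d_j^{-1/2}m_t(x)^2,\qquad M_{4,u}(z)^4\le3m_u(x)^4.
$$
Insert these bounds in \eqref{top} and integrate over $x$ with respect to $Q$. By Lemma \ref{l3},
\begin{align*}
\max_\Theta R_t(\pi,\cdot)-R_t^*(\Theta)&\le C\big(K2^{-j/2}\rho_k+Kd_j^{-1/2}\rho_k^2+|I_k|K^2\rho_k^4+2^{-j}\big)\\
&\le C2^{-j}\big(K\sqrt{d_j}+K^2\big).
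\end{align*}
Since $K\le C\log d_j$, $d_j\le d(t)$ and $2^{-j}\le2/t$, this proves Theorem \ref{t1}. \qed

\subsection{\bf Proof of Theorem \ref{t2}}\label{ss2}
For $s<t$, a convex set $\Theta$ contains a translate of $\sqrt{s/t}\,\Theta$. By scaling, $tR_t^*(\Theta)\ge sR_s^*(\Theta)$. Hence $d(t)=2+tR_t^*(\Theta)$.

If the affine dimension of $\Theta$ is at least $m$, then $\Theta$ contains an $m$-dimensional cube. The minimax risk on this cube is $(m+o(1))/t$, so $\liminf_{t\to\infty}tR_t^*(\Theta)\ge m$.

If the dimension is infinite, it follows that $d(t)\to\infty$. The remainder in \eqref{main} is then $o(R_t^*(\Theta))$.

If the dimension is $m<\infty$, we use Hartigan's theorem \cite{har}: for the uniform prior on a convex body in $\mathbb R^m$, the posterior mean has risk at most $m\epsilon^2$ at every point of the body. This matches the lower bound. \qed

\subsection{\bf Proof of Theorem \ref{t3}}
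Let $\Theta=\Theta_1\cup\Theta_2$ consist of mutually orthogonal vectors, where $\Theta_i$ has $N_i=\lceil e^{i^2r^2/2}\rceil$ vectors of length $ir$. Let $t=1+u/r$ with $u\in\{0,4\}$, and put $c_i=\Phi(-iu/2)$. All limits are taken as $r\to\infty$.

For $z\in\Theta_i$ put $\Lambda_z=L(z,y)/N_i$. These variables are independent. Under $P_x$ with $x\in\Theta\setminus\{z\}$, the variable $\Lambda_z$ has the same law as under pure noise. Under $P_z$, the variable $\log\Lambda_z$ is Gaussian with mean $i^2ru/2+o(1)$ and variance $ti^2r^2$. Hence $|\log\Lambda_z|\to\infty$ in $P_z$-probability, and
$$
P_z(\Lambda_z\le1)\to c_i,\qquad P_z(1\le\Lambda_z\le2)\ge c/r.
$$

If $S\subset\Theta_i$ and $|S|/N_i\to\theta$, then under pure noise
\begin{equation}\label{lln}
\sum_{z\in S}\Lambda_z\to\theta c_i\quad\text{in probability}.
\end{equation}
To see this, use the identity $N_iE_0\psi(\Lambda_z)=E_z[\psi(\Lambda_z)/\Lambda_z]$. It shows that with probability tending to one no term exceeds $1$. It also shows that $\sum_S\Lambda_z\mathbf 1\{\Lambda_z\le1\}$ has mean tending to $\theta c_i$ and variance tending to zero.

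Let $Q_i$ be uniform on $\Theta_i$. By \eqref{lln}, for $z\in\Theta_i$,
$$
\BB_t(Q_i)=i^2r^2\big(1-E_zQ_i(\{z\}|y)\big)=(i^2c_i+o(1))r^2.
$$
Since the zero estimator has risk at most $4r^2$, we get $d(t)\asymp r^2$.

Associate $u=4$ with $i=1$, and $u=0$ with $i=2$. In both cases $i^2c_i>j^2c_j$, where $j=3-i$. Consider the Bayes estimator for $(1-r^{-2})Q_i+r^{-2}Q_j$. By symmetry its risk is constant on $\Theta_i$ and on $\Theta_j$. On $\Theta_j$ the risk is at most $\BB_t(Q_j)+O(r\log r)$, by \eqref{key} with $a=0$. On $\Theta_i$ it is at most $\BB_t(Q_i)+O(1)$, by comparison with the average risk of $\hat x_{Q_i}$ under the mixture. Thus, at the level associated with $i$,
\begin{equation}\label{up}
R_t^*(\Theta)\le\BB_t(Q_i)+O(1).
\end{equation}

Now let $\pi$ be any prior on $\Theta$, and put $w_z=N_i\pi(\{z\})$ for $z\in\Theta_i$. Fix $\theta>0$ so small that $(1-\theta)(c_1+c_2)>\max(c_1,c_2)$ for both values of $u$. Let $S_i$ consist of the $\lceil\theta N_i\rceil$ points of $\Theta_i$ with the smallest $w_z$. Choose the index $i$ for which $\max_{S_i}w_z$ is smaller, and take the associated level $t$. For $z\in S_i$,
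$$
\pi(\{z\}|y)\le\frac{\Lambda_z}{\Lambda_z+T},\qquad Q_i(\{z\}|y)=\frac{\Lambda_z}{\Lambda_z+T_z},
$$
where $T$ is the sum of $\Lambda_{z'}$ over $\Theta\setminus(S_1\cup S_2)$, and $T_z$ is the sum over $\Theta_i\setminus\{z\}$.

Under $P_z$, the pair $(T,T_z)$ is independent of $\Lambda_z$. By \eqref{lln} it tends to $((1-\theta)(c_1+c_2),c_i)$. So with probability at least $c/r$ the two posterior probabilities differ by at least $c$, and then $\|\hat x_\pi-\hat x_{Q_i}\|\ge cr$. Therefore
$$
\int R_t(\pi,x)Q_i(dx)=\BB_t(Q_i)+\EE_{Q_i}\|\hat x_\pi-\hat x_{Q_i}\|^2\ge\BB_t(Q_i)+cr,
$$
with $c$ independent of $\pi$ and $r$. Together with \eqref{up}, this proves the theorem. \qed

\subsection{\bf Proof of Theorem \ref{t4}}
The new difficulty is that prior mass intended for a large set can disturb estimation on a small one. We prevent this by giving larger sets much smaller weights.

{\sl Nets.}
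Put $\delta_l=A2^{-l\gamma_i/2}$, where $A$ exceeds the diameter of $\Theta_i$ and is so large that $\delta_l^2>8R^*_{2^l}(\Theta_i)$ for all $l\ge0$. By Lemma \ref{l2}(i), the part of $\Theta_i$ in a ball of radius $\delta_{l-1}$ has a $\delta_l$-net of at most $4\exp(2^l\delta_{l-1}^2)$ points. Multiply these bounds over $l$. We obtain numbers $A_i\ge i$ such that $\|x\|^4\le A_i$ on $\Theta_i$ and, for all $m\ge2$:

(a) $\Theta_i$ contains a net of squared radius $A_im^{-\gamma_i}$ and log-cardinality at most $A_im^{1-\gamma_i}\log m$;

(b) $\Theta_i$ contains an $m^{-2}$-net $S_{i,m}$ with $\log|S_{i,m}|\le m^{A_i}$.

{\sl The prior.}
Let $J$ be the set of pairs $(i,m)$ with $\log\log m\ge A_i$. Each $m$ occurs in at most $\log\log m$ pairs. Put
$$
w_{i,m}=c\exp\{-(\log m)^{3-\gamma_i}\},\qquad \pi=\sum_{(i,m)\in J}w_{i,m}\mu_{i,m},
$$
where $c$ normalizes the weights and $\mu_{i,m}$ is a probability measure on $S_{i,m}$. We have $w_{i,m}\le ce^{-\log^2m}$, and $e^{\|z\|^4}\le\log m$ on $S_{i,m}$. So Lemma \ref{l4}(i) applies to all these mixtures with a common constant.

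Projection onto the closed convex hull of $\Theta_i$ does not increase the risk on $\Theta_i$. So we may assume that $\tilde x_{i,m}$ takes values in this hull. Apply the Fan--Glicksberg theorem on the product of the simplices of measures on the sets $S_{i,m}$. It gives a mixture $\pi$ in which each $\mu_{i,m}$ is concentrated on the maximizers over $S_{i,m}$ of
$$
R_m(\pi,x)-R_m(\tilde x_{i,m},x).
$$

Fix $i$ and $\eta>0$, let $n$ be large, and put $Q=\mu_{i,n}$. By \eqref{chi} and \eqref{four}, moving $x\in\Theta_i$ to a nearest point of $S_{i,n}$ changes both risks by $O(1/n)$. Hence
\begin{equation}\label{red}
\sup_{x\in\Theta_i}\{R_n(\pi,x)-R_n(\tilde x_{i,n},x)\}\le\int R_n(\pi,x)Q(dx)-\BB_n(Q)+O(1/n).
\end{equation}
Put $\kappa=(\log n)^{3-\gamma_i}$. Then $Q\le e^K\pi$ with $K=\kappa+O(1)$.

{\sl The preliminary estimator.}
Call a pair $(j,m)\in J$ heavy if $(\log m)^{3-\gamma_j}\le8\kappa$. The other pairs have total weight at most
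$$
ce^{-4\kappa}\sum_{(j,m)\in J}e^{-\frac12\log^2m}=O(e^{-4\kappa}).
$$
For heavy pairs
$$
\log m\le3(\log n)^{(3-\gamma_i)/(3-\gamma_j)},\qquad j\le A_j\le2\log\log n.
$$

Form a finite set $S$ as follows. For each heavy pair with $\gamma_j\ge\gamma_i-\eta$, include the net (a) of $\Theta_j$ with index $n$. For each remaining heavy pair, include $S_{j,m}$ itself. In the latter case
$$
\log m\le3(\log n)^\theta,\qquad \theta=\frac{3-\gamma_i}{3-\gamma_i+\eta}<1.
$$
So both the number of these pairs and $\log|S_{j,m}|$ are at most $n^{o(1)}$.

Put $\delta^2=n^{-\gamma_i+2\eta}$. For large $n$ we have $\log|S|\le n\delta^2$, and the supports of all heavy components lie within distance $\delta$ of $S$. Let $a(U)$ be the maximum likelihood estimator over $S$. By Lemma \ref{l2}(ii),
$$
\PP_\pi(D\ge9\delta)\le|S|e^{-81n\delta^2/36}+O(e^{-4\kappa})=O(e^{-4\kappa}).
$$
Moreover $\EE_\pi D^4=O(\log\log n)$. Both $\PP_Q$ and $\PP'$ are at most $e^K\PP_\pi$, so the Cauchy--Schwarz inequality gives
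$$
\max(\EE_QD^2,\EE'D^2)\le81\delta^2+O\big(e^{-\kappa}\sqrt{\log\log n}\big)=O(\delta^2).
$$
By \eqref{key}, the right side of \eqref{red} is $O(n^{-1/2}\delta\log^3n)$. Since $\eta$ is arbitrary, the theorem follows for large $n$. The remaining values of $n$ are covered by \eqref{four}. \qed

{\sl Proof of Corollary \ref{c1}.}
Apply Theorem \ref{t4}, with the estimators $\tilde x_n$, to all nonempty sets of the form
$$
\{x:\ \|x\|\le N,\ R_n(\tilde x_n,x)\le Nn^{-\gamma'}\text{ for all }n\ge N\},
$$
where $N$ is an integer and $\gamma'\in(0,1)$ is rational. The set $\Theta$ lies in one of them with $2\gamma-1<\gamma'\le\gamma$, and then $(1+\gamma')/2>\gamma$. Countably many sequences of estimators still give only countably many sets. \qed

\subsection{\bf Proof of Theorem \ref{t5}}
Constants may now depend on $\pi$ and $\delta$.

{\sl Control of the posterior spread.}
Let $X\sim\pi$. Realize the observation at level $n$ as the mean of $n$ conditionally independent observations with unit noise, and let $\mathcal F_n$ be their $\sigma$-field. For $k\ge1$ put
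$$
b_k=\BB_{2^k}(\pi)+2^{-k},\qquad Z_k=\|X-E[X|\mathcal F_{2^k}]\|^2,\qquad Z_k^*=\sup_nE[Z_k|\mathcal F_n].
$$
Then $EZ_k\le b_k$ and $EZ_k^2\le C$. Doob's inequality gives $P(Z_k^*>u)\le\min(1,b_k/u,C/u^2)$. Since $b_k\ge2^{-k}$, integration yields $EZ_k^*\le Ckb_k$.

By Markov's inequality and inner regularity, there is a compact set $\Theta_0$ with $\pi(\Theta_0)>1-\delta/2$ on which
$$
E_xZ_k\le Ck^2b_k,\qquad E_xZ_k^*\le Ck^3b_k\qquad\text{for all }k.
$$
Let $2^{k+1}\le n<2^{k+2}$. For $x\in\Theta_0$,
\begin{equation}\label{spr}
R_n(\pi,x)\le M_{2,n}(x)^2\le2E_x(Z_k+Z_k^*)\le Ck^3b_k.
\end{equation}

Let $Q$ be a prior on $\Theta_0$ with $Q\le e^K\pi$, where $1\le K\le C\log n$. Take $a(U)$ to be the posterior mean of $X$ given $U$ under $Q$. Then $\EE_QD^2\le\BB_{2^k}(Q)\le Ck^2b_k$. By \eqref{coup} and \eqref{spr}, $\EE'D^2\le Ck^3b_k$. So \eqref{key} gives
\begin{equation}\label{av}
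\int R_n(\pi,x)Q(dx)\le\BB_n(Q)+Cn^{-1/2}b_k^{1/2}\log^2n.
\end{equation}

{\sl Removal of thin level sets.}
For $n\ge4$ and $i\ge1$ put
$$
A_{n,i}=\{x\in\Theta_0:R_n(\pi,x)>i/n\},\qquad w_{n,i}=\frac{\delta}{4n^2i^2}.
$$
These sets are open in $\Theta_0$, because the risk is lower semicontinuous in $x$. Consider the sets $J$ of pairs $(n,i)$ for which
$$
\pi\Big(\bigcup_JA_{n,i}\Big)\le\sum_Jw_{n,i}.
$$
This property is preserved under unions of chains, so there is a maximal such $J$. The set $\Theta=\Theta_0\setminus\bigcup_JA_{n,i}$ is compact, and $\pi(\Theta)>1-\delta$. If $A_{n,i}$ meets $\Theta$, then $(n,i)\notin J$, and maximality gives $\pi(A_{n,i}\cap\Theta)>w_{n,i}$.

Fix $n$. If no $A_{n,i}$ meets $\Theta$, the risk on $\Theta$ is at most $1/n$ and \eqref{inv} holds. Otherwise take the largest $i$ for which $A_{n,i}$ meets $\Theta$. By \eqref{spr}, $i\le Cn^2$. Hence \eqref{av} applies to $Q=\pi(\,\cdot\,|A_{n,i}\cap\Theta)$. Moreover,
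$$
\sup_{x\in\Theta}R_n(\pi,x)\le\frac{i+1}n\le\int R_n(\pi,x)Q(dx)+\frac1n.
$$
Since $\BB_n(Q)\le R_n^*(\Theta)$ and $b_k\le\BB_{n/4}(\pi)+4/n$, we obtain \eqref{inv}.

Under \eqref{hom}, the left side of \eqref{inv} is at least $n^{-\beta}$ for large $n$, while the remainder is $o(n^{-\beta})$. This proves the last assertion. \qed

\end{document}
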